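# Exact Network Recovery under Arbitrary Detection and a Transition at One Shared Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under-counted bipartite data are often modeled by nonnegative factors $U,V$ of rank $F$. The targets are the cross-group graph of $UV^\top$ and the within-group graphs of $UU^\top$ and $VV^\top$. The existing guarantee for these graphs assumes a correct linear detection model and the global solution of a nonconvex problem. We remove both requirements when the factor supports are random and sparse. Let $c$ be the mean number of factors that two nodes share. For $c<1$, one convex program recovers all three graphs of an $n\times n$ network exactly from $O(F\log^2 n)$ detected links per node, provided $n\gtrsim F^3\log n$. Apart from a lower bound on the chance of recording a link, the detection probabilities, factor weights and count distribution are arbitrary. For $c>1$, the program fails for every tuning. Moreover, detection probabilities that vary only by a constant factor then create a low-degree computational barrier extending to $F^{3/2-o(1)}$ detected links per node. The exponent of this barrier is unbounded as $c$ grows.

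## I. Introduction

A survey of a bipartite network records only some of the interactions that occur. The chance of recording one varies from pair to pair, and it may depend on the latent traits that produce the network. Observed counts therefore confound how the nodes interact with how they were sampled.

Zhang, Wei, Guerrero and Uribe [1] model such counts as $Y_{ij}\sim\mathrm{Poisson}(EP_{ij}u_i^\top v_j)$, with effort $E$ and detection matrix $P$. They estimate the three induced graphs under sparsity penalties. Their recovery theorem needs detection to be linear in known features. It concerns a global minimizer, its within-group margins are not explicit, and it shows no benefit from sparsity. They also give an example in which unrestricted detection makes a within-group graph unidentifiable. As future work, they list cheaper computation and weaker assumptions on detection and counts.

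We show that sparsity can replace the detection model, and we locate how much sparsity is needed. The contributions are as follows.

- When two nodes share fewer than one factor on average, a semidefinite program returns the exact number of factors shared by every cross-group pair. It uses no features and tolerates adversarial variation in detection. The within-group graphs are the positive entries of two projection matrices computed from its solution.
- In the model of [1] with $n$ nodes per group and random supports, effort of order $F\log^2 n/n$ suffices. The exact-recovery condition of [1] requires effort of order at least $Fn$, even for the cross-group graph.
- The threshold of one shared factor is sharp for the program. Above it, we construct detection probabilities under which any efficient recovery algorithm would solve a testing problem on which polynomials of degree $F^{\Omega(1)}$ provably fail.

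Section II reviews related work and Section III gives the model. Sections IV and V state the results below and above the threshold. Section VI presents the lemmas behind the recovery theorem. Proofs are in the appendices.

## II. Related Work

*a) Imperfect Detection:* N-mixture models [2] were combined with nonnegative factorization in [3]. Later work uses neural detection functions [4] or a low-rank-plus-sparse detection matrix [5]. Each of these restricts the form of $P$. Positive-unlabeled matrix completion [6] gives average-error bounds when positive entries are revealed uniformly. Semi-random matrix completion [7] allows nonuniform sampling, but it observes the values of the low-rank matrix. Here no value is observed and no zero is confirmed.

*b) Overlapping Cliques and Bicliques:* Convex programs recover one planted biclique [8] or several disjoint ones [9]. The tolerance of semidefinite programs to monotone changes in the data goes back to [10]. The closest results for heavily overlapping sets are [11], on symmetric Boolean factorization, and [12], on random intersection graphs. Both allow larger ranks than we do, and [12] allows spurious edges. Their exact-recovery theorems, however, need every edge inside the planted cliques to be present. We allow all but a vanishing fraction of the edges to be missing, at unknown and unequal rates.

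*c) Computational Barriers:* When $V$ is known, recovering one row is a group testing problem with one-sided noise. A model with a constant noise rate is studied in [13], and low-degree bounds for noiseless group testing appear in [14]. Hiding a planted solution by matching moments is an established idea in constraint satisfaction [15] and in learning with Massart noise [16]. We apply it to detection probabilities and find that it becomes possible exactly where the convex program stops working.

## III. Model and Problem Statement

*a) Model Formulation:* Let $U\in\mathbb R_+^{I\times F}$ and $V\in\mathbb R_+^{J\times F}$. Let $A$ and $B$ be the zero-one matrices marking their nonzero entries, with rows $a_i$ and $b_j$. The matrix
$$X=AB^\top$$
counts shared factors. Write $\mathcal E(\cdot)$ for the set of nonzero entries. By nonnegativity, the three graphs are
$$\mathcal E(UV^\top)=\mathcal E(X),\qquad \mathcal E(UU^\top)=\mathcal E(AA^\top),\qquad \mathcal E(VV^\top)=\mathcal E(BB^\top).$$
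Put $n=\min(I,J)$ and $N=\max(I,J)$, and let $|a|$ denote the number of ones in $a$.

*b) Sparsity:* Only the supports of the factors are random.

**Assumption 1.** The vectors $a_i,b_j$ are independent with a common law $\mathsf D$ on $\{0,1\}^F$. This law is invariant under coordinate permutations, and $k/2\le|a|\le k$ almost surely.

We set $c=k^2/F$. Given their sizes, two supports share $|a||b|/F\le c$ factors on average, with equality when both have size $k$.

*c) Detection:* Missing entries are recorded as zeros in the count matrix $Y$.

**Assumption 2.** There is a random set $G_0$ that, given $U$ and $V$, contains each cell with $X_{ij}=1$ independently with probability $p$, and
$$G_0\subseteq\mathcal E(Y)\subseteq\mathcal E(X).$$

As in [1], there are no false positives. An adversary who sees $U$, $V$ and $G_0$ may reveal any further true links and choose all positive counts. The Poisson model of [1] satisfies the assumption with
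$$p=1-\exp(-Ep_{\min}\beta)$$
for every detection matrix $P\ge p_{\min}$, where $\beta$ is a lower bound on the nonzero intensities.

*d) Estimator:* We solve
$$\min_{\Lambda\in\mathbb R^{I\times J}}\ \|\Lambda\|_*+\tau\sum_{i,j}\Lambda_{ij}\qquad\text{subject to}\qquad \Lambda_{ij}\ge\mathbb 1\{Y_{ij}>0\}\ \ \text{for all } i,j, \tag{1}$$
where $\|\cdot\|_*$ is the nuclear norm. Feasible matrices are nonnegative, so the second term is an $\ell_1$ penalty on the cross-group graph.

## IV. Recoverability of the Graphs

Let $\dagger$ denote the pseudoinverse, and put $\sigma=\mathbb E[|a|(F-|a|)]/(F(F-1))$.

**Theorem 1.** *For each $\epsilon\in(0,1/2]$ there is a constant $C_0$ with the following property. Let Assumptions 1 and 2 hold with $\epsilon\le c\le1-\epsilon$. Let $\tau=t\sqrt{F/(IJ)}$ with $t\ge C_0$, and suppose that*
$$F\ge C_0t^2,\qquad n\ge C_0F^3\log N,\qquad np\ge C_0t^2F\log^2N. \tag{2}$$
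*With probability at least $1-N^{-2}$, the following hold simultaneously for every $Y$ allowed by Assumption 2.*

*(a) The unique minimizer of (1) is $X$. It is obtained in polynomial time by solving (1) to inverse-polynomial accuracy and rounding.*

*(b) With the ceiling taken entrywise,*
$$AA^\top=\lceil\sigma I\,XX^\dagger\rceil,\qquad BB^\top=\lceil\sigma J\,X^\dagger X\rceil .$$
*In particular, the within-group graphs are the sets of positive entries of $XX^\dagger$ and $X^\dagger X$.*

To recover the graphs one needs $F$ only up to a constant factor, and neither $p$ nor $\mathsf D$. The next corollary treats independent zeros in the factors, as in the synthetic experiments of [1], and has no lower bound on $c$.

**Corollary 1.** *For each $\epsilon\in(0,1/2]$ there is a constant $C_1$ with the following property. Let the entries of $A$ and $B$ be independent Bernoulli$(\theta)$ variables, with $\theta$ and $F$ known and $\theta^2F\le1-\epsilon$. Let Assumption 2 hold, and suppose that*
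$$\theta\log N\le 1/C_1,\qquad n\theta^6\ge C_1\log N,\qquad np\,\theta^2\ge C_1\log^2N .$$
*Then a polynomial-time algorithm recovers $AA^\top$, $AB^\top$ and $BB^\top$ with probability at least $1-2N^{-2}$.*

**Remark 1.** For the Poisson model and constant $t$, the last condition in (2) asks for $Ep_{\min}\beta\gtrsim F\log^2N/n$. Exact recovery in [1, Theorem 1(a)] asks for $Ep_{\min}\beta\gtrsim F(I+J)$. That theorem allows arbitrary bounded factors, whereas ours uses random supports.

**Remark 2.** The program needs both the sparsity penalty and the threshold. The matrix $\mathbf 1\mathbf 1^\top$ is always feasible, with nuclear norm $\sqrt{IJ}$. Lemma 1 below implies $\|X\|_*\ge k\sqrt{IJ}/8$, so $X$ is not optimal at $\tau=0$. If all supports have size $k$ and $k^2/F$ tends to a limit above one, then $\sum X_{ij}>IJ$ with probability tending to one, by Chebyshev's inequality. Since $\|X\|_*\ge\sum X_{ij}/\sqrt{IJ}$, the matrix $X$ is then not optimal for any $\tau\ge0$ and any data.

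## V. A Computational Barrier above the Threshold

We now give evidence that the transition is not specific to (1). Let $I=J=n$, and let all supports be uniform among sets of size $k$. For a function $g$ with $g(0)=0$, consider
$$Y_{ij}\sim\mathrm{Poisson}\big(\bar p\,g(X_{ij})\big)\quad\text{independently}. \tag{3}$$
This is the Poisson model with $U=A$, $V=B$, $E=1$ and $P_{ij}=\bar p\,g(X_{ij})/X_{ij}$ on links.

The *one-row problem* is to test between two laws for samples $(b_j,y_j)$, $j\le n$, where the $b_j$ are independent uniform supports.

- Under $\mathbb H_0$, the $y_j$ are independent Bernoulli$(\bar p)$ variables, independent of the $b_j$.
- Under $\mathbb H_1$, a hidden uniform support $a$ is drawn, and then $y_j\sim\mathrm{Bernoulli}(\bar p\,g(\langle a,b_j\rangle))$ independently.

**Theorem 2.** *Fix $\zeta\in(0,1/2)$. Let either $D=2$ and $c>1$, or $D\ge3$ be an integer and $c>D+1$. Let $F\to\infty$ with*
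$$k^2/F\to c,\qquad F^{D+1}\le n\le F^{O(1)},\qquad F\le n\bar p\le F^{(D+1)/2-\zeta}.$$
*There are a constant $C=C(c,D)$ and functions $g$ with $x/C\le g(x)\le Cx$ for which the following hold.*

*(a) Suppose a polynomial-time algorithm, which may be given $V$, recovers $\mathcal E(UU^\top)$ or $\mathcal E(UV^\top)$ from (3) with probability $\rho$. Then a polynomial-time test accepts with probability at least $\rho-o(1)$ under $\mathbb H_1$ and with probability $o(1)$ under $\mathbb H_0$.*

*(b) Uniformly over statistics $\varphi$ that are sums of functions of at most $F^{\zeta/(2D)}$ samples each,*
$$|\mathbb E_{\mathbb H_1}\varphi-\mathbb E_{\mathbb H_0}\varphi|\le o(1)\sqrt{\mathrm{Var}_{\mathbb H_0}\varphi}.$$
*This class contains every polynomial of degree at most $F^{\zeta/(2D)}$.*

The detection probabilities in (3) lie in $[\bar p/C,C\bar p]$, so Assumption 2 holds with $p$ of order $\bar p$. For example, take $n=F^4$. Order $F\log^2F$ detected links per node suffice for every $c<1$, while the barrier reaches $F^{3/2-\zeta}$ for every $c>1$.

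**Remark 3.** Both parts of Theorem 2 are unconditional. Concluding that *no* polynomial-time algorithm succeeds also requires the low-degree heuristic [17] for the one-row problem. That heuristic is unproved, and some general formulations of it have counterexamples [18]. The one-row problem is statistically solvable in this range, as the proof of (a) shows.

## VI. Certificate Analysis

*Overview:* The threshold is already visible among matrices $\Lambda=x_0\mathbf 1\mathbf 1^\top+x_1X$ with $x_1\ge0$. Feasibility requires $x_0\ge0$ and $x_0+x_1\ge1$, and the mean entry is about $x_0+cx_1$. The penalty therefore selects $X$ when $c<1$.

To handle all matrices, we construct a dual certificate in four steps. (i) We control the singular vectors of $X$ (Lemma 1). (ii) We show that cells with at most one shared factor determine every tangent direction at $X$ (Lemma 2). (iii) We build a positive certificate on those cells (Lemma 3). (iv) We move it onto a random subset of them without losing positivity (Lemma 4). The cells in (ii) and (iii) are determined by $X$, so the independence used in matrix completion is unavailable in those steps.

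In this section and Appendix A, the hypotheses of Theorem 1 hold. The letter $C$ denotes constants that depend only on $\epsilon$, and $C_0$ is chosen large relative to them. "With high probability" means with probability at least $1-N^{-4}$. For matrices, $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and maximum-entry norms.

Let $\Sigma=\mathbb E[aa^\top]$ and $\tilde a=\Sigma^{-1/2}a$, and let $\tilde A,\tilde B$ have rows $\tilde a_i,\tilde b_j$. Define
$$T=\{Z_1B^\top+AZ_2^\top\},\qquad \Omega=\{(i,j):X_{ij}\le1\},\qquad \delta=\sqrt{F\log N/n}.$$
By (2), $F\delta\le C_0^{-1/2}$. We write $\mathcal P_T$ for the orthogonal projection onto $T$, and $\mathcal P_\Omega$ for restriction to $\Omega$. Let $\Phi$ be obtained from $X$ by replacing its nonzero singular values by one, and put $R=\mathbf 1\mathbf 1^\top+\Phi/\tau$.

**Lemma 1.** *With high probability, $\tilde A^\top\tilde A/I$ and $\tilde B^\top\tilde B/J$ are within $C\delta$ of the identity in spectral norm. On this event, Theorem 1(b) holds, $\|\mathcal P_T(e_ie_j^\top)\|_{\mathrm F}^2\le CF/n$ for all $i,j$, and*
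$$\Phi=\tilde A(\mathrm{Id}+\Theta)\tilde B^\top/\sqrt{IJ}\quad\text{with}\quad\|\Theta\|_{\mathrm F}\le C\sqrt F\delta .$$

**Lemma 2.** *With high probability, $\|\Delta\|_{\mathrm F}\le C\|\mathcal P_\Omega\Delta\|_{\mathrm F}$ for all $\Delta\in T$.*

**Lemma 3.** *With high probability, some matrix $H$ supported on $\Omega$ satisfies*
$$\epsilon/16\le H_{ij}\le C\ \text{ on }\Omega,\qquad \mathcal P_T(H-R)=0,\qquad \|H-R\|\le C\sqrt{IJ}/F .$$

Extend $G_0$ to a set $\Gamma\subseteq\Omega$ by including each cell with $X_{ij}=0$ independently with probability $p$.

**Lemma 4.** *Condition on $A,B$ satisfying Lemmas 1–3. With high probability, some matrix $M\ge0$ supported on $\Gamma$ satisfies*
$$\mathcal P_T(M-H)=0,\qquad \|M-H\|\le C\sqrt{N/p}\,\log N .$$
*Moreover, there is $\Gamma_1\subseteq\Gamma$ such that $M_{ij}\ge\epsilon/64$ on $\Gamma_1$ and $\|\Delta\|_{\mathrm F}\le C\sqrt N\|\mathcal P_{\Gamma_1}\Delta\|_{\mathrm F}$ for all $\Delta\in T$.*

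## VII. Conclusion

For random supports with fewer than one shared factor per pair on average, all three graphs can be recovered exactly and efficiently without modeling detection or counts. Above that density, bounded variation in detection creates a polynomially larger low-degree barrier. We recover edge sets and shared-factor counts, not the factor weights, which unrestricted detection can absorb. It remains open whether the requirement $n\gtrsim F^3\log N$ can be made nearly linear in $F$, and what the best efficient rate is for $c\ge1$.

## Appendix A: Proofs of Recoverability

### A. Preliminaries

We use three standard results. The first two follow from [19, Theorems 1.1 and 1.6]. For the third, see [20], [21].

**(T1)** Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$. With probability at least $1-2de^{-u}$, we have $\|S\|\le C(\|\mathbb ES\|+Lu)$, and also $\lambda_{\min}(S)\ge\frac12\lambda_{\min}(\mathbb ES)$ provided $\lambda_{\min}(\mathbb ES)\ge8Lu$.

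**(T2)** Let $S_r$ be independent centered $d_1\times d_2$ matrices of norm at most $L$. Let $v$ bound the norms of $\sum\mathbb ES_rS_r^\top$ and $\sum\mathbb ES_r^\top S_r$. Then $\|\sum S_r\|\le C(\sqrt{vu}+Lu)$ with probability at least $1-(d_1+d_2)e^{-u}$.

**(T3)** For $\ell\le F/2$, the functions on the slice $\{a:|a|=\ell\}$, with uniform probability measure, decompose orthogonally as $\mathcal V_0\oplus\dots\oplus\mathcal V_\ell$.

- Each $\mathcal V_d$ is irreducible under coordinate permutations, has dimension $\binom Fd-\binom F{d-1}$, and contains $\psi_d(a)=\prod_{r\le d}(a_{2r-1}-a_{2r})$.
- The sum $\mathcal V_0\oplus\dots\oplus\mathcal V_d$ consists of the polynomials of degree at most $d$.
- A kernel depending only on $\langle a,a'\rangle$ acts on $\mathcal V_d$ as a scalar. If $\omega_d(s)$ is this scalar for averaging over $\{a':\langle a,a'\rangle=s\}$, then the projection onto $\mathcal V_d$ has kernel $\dim(\mathcal V_d)\,\omega_d(\langle a,a'\rangle)$.

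For independent $a,b\sim\mathsf D$, put $s=\langle a,b\rangle$. Let $\bar{\mathbb E}$ denote expectation given $(|a|,|b|)$, and let $\pi_x$ be the corresponding probability that $s=x$. The variable $s$ is conditionally hypergeometric with mean $\bar c=|a||b|/F\in[\epsilon/4,1-\epsilon]$. Its $r$-th factorial moment is at most $\bar c^{\,r}$. Hence
$$\pi_0\ge\bar{\mathbb E}[1-s]\ge\epsilon,\qquad \pi_1\ge\bar{\mathbb E}[s-s(s-1)]\ge\epsilon^2/4,\qquad \bar{\mathbb E}s^4\le C. \tag{4}$$

By symmetry, $\Sigma=\sigma\,\mathrm{Id}+\sigma'\mathbf 1\mathbf 1^\top$ with $\sigma'=\mathbb E[|a|(|a|-1)]/(F(F-1))$. Since $F$ is large, $k/(4F)\le\sigma\le2k/F$ and $F\sigma'\ge\sigma$. Put $\gamma=\sigma'/(\sigma+F\sigma')\in[1/(2F),1/F]$. Then $\Sigma^{-1}=\sigma^{-1}(\mathrm{Id}-\gamma\mathbf 1\mathbf 1^\top)$, so
$$\|\tilde a\|^2\le4F,\qquad \sigma\langle\tilde a,\tilde b\rangle=s-\gamma|a||b|,\qquad \epsilon/8\le\gamma|a||b|\le1-\epsilon. \tag{5}$$

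### B. Proof of Lemma 1

The first claim is (T2) with $L,v\le CF/n$. It implies that $A$ and $B$ have rank $F$, so $XX^\dagger=\tilde A(\tilde A^\top\tilde A)^{-1}\tilde A^\top$. By (5),
$$\Big|\sigma I(XX^\dagger)_{ii'}-\langle a_i,a_{i'}\rangle+\gamma|a_i||a_{i'}|\Big|\le C\sigma F\delta<\epsilon/16 .$$
Taking ceilings gives Theorem 1(b) for $A$, and $B$ is symmetric. Also,
$$\|\mathcal P_T(e_ie_j^\top)\|_{\mathrm F}^2\le(XX^\dagger)_{ii}+(X^\dagger X)_{jj}\le CF/n.$$

For the last claim we use the multiplicative perturbation argument of Li [22]. Let $S_A=(\tilde A^\top\tilde A/I)^{1/2}$ and $S_B=(\tilde B^\top\tilde B/J)^{1/2}$. Write $S_A\Sigma S_B=O\hat\Sigma$ with $O$ orthogonal and $\hat\Sigma$ positive definite. Since $X=\tilde A\Sigma\tilde B^\top$, the formula for $\Phi$ holds with $\Theta=S_A^{-1}OS_B^{-1}-\mathrm{Id}$.

Subtracting the identity $\Sigma S_B=S_A^{-1}O\hat\Sigma$ from $\Sigma S_AO=S_B^{-1}\hat\Sigma$ gives
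$$\Sigma(O-\mathrm{Id})+(O-\mathrm{Id})\hat\Sigma=\Sigma Z_1+Z_2\hat\Sigma,\qquad \|Z_1\|,\|Z_2\|\le C\delta .$$
Use an eigenbasis of $\Sigma$ on the left and one of $\hat\Sigma$ on the right. Each entry of $O-\mathrm{Id}$ is then a convex combination of the corresponding entries of $Z_1$ and $Z_2$. Thus $\|O-\mathrm{Id}\|_{\mathrm F}\le C\sqrt F\delta$, and the bound on $\Theta$ follows. ∎

### C. Proof of Lemma 2

Consider probability measures $\mu,\nu$ on finite index sets, whose indices $u,v$ carry vectors $a_u,b_v$ in the support of $\mathsf D$. Let $\chi=\mathbb 1\{\langle a_u,b_v\rangle\le1\}$. Call $(\mu,\nu)$ *$\kappa$-rigid* if $\mathbb E[\chi\Delta^2]\ge\kappa\,\mathbb E\Delta^2$ under $\mu\otimes\nu$ for every function
$$\Delta(u,v)=\langle x(u),\tilde b_v\rangle+\langle\tilde a_u,z(v)\rangle, \tag{6}$$
where $x$ and $z$ are arbitrary maps into $\mathbb R^F$. The lemma asserts $(1/C)$-rigidity of the uniform measures on the sampled rows and columns.

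*Step 1: $(\mathsf D,\mathsf D)$ is $(1/C)$-rigid.* Condition on the sizes of $a$ and $b$, and let $m_s$ be the conditional mean of $\Delta^2$ given also $\langle a,b\rangle=s$.

For $s\ge2$, list the shared coordinates in random order as $f_1,\dots,f_s$. Choose $2s$ distinct coordinates $l_1,\dots,l_s,l'_1,\dots,l'_s$ uniformly outside both supports, which is possible since $4k\le F$. Let $a^0$ be $a$ with every $f_r$ replaced by $l_r$. For $1\le r\le s$, let $a^r$ be $a^0$ with $l_r$ changed back to $f_r$. Define $b^0,\dots,b^s$ in the same way using the $l'_r$.

With $w_0=1-s$ and $w_1=\dots=w_s=1$, we have $a=\sum_rw_ra^r$ and $b=\sum_rw_rb^r$. Each term of (6) is linear in one argument, so
$$\Delta(a,b)=\sum_rw_r\Delta(a^r,b)+\sum_rw_r\Delta(a,b^r)-\sum_{r,r'}w_rw_{r'}\Delta(a^r,b^{r'}).$$
Each pair on the right has the original sizes and a fixed overlap of zero or one. Its law is permutation invariant, hence uniform among pairs with those sizes and that overlap. The absolute values of the coefficients sum to $4s^2-1$.

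Minkowski's inequality gives $m_s\le16s^4\max(m_0,m_1)$. By (4), $\bar{\mathbb E}\Delta^2\le C(\pi_0m_0+\pi_1m_1)$. Averaging over the sizes proves the claim.

*Step 2: sampling one side.* Suppose $(\mathsf D,\nu)$ is $\kappa$-rigid, and let $\hat\mu$ be uniform on $m$ independent draws $a_i\sim\mathsf D$. Assume
$$\kappa m\ge32F\big(\log(F|\mathrm{supp}\,\nu|)+10\log N\big). \tag{7}$$
We show that, outside an event of probability $2N^{-10}$, the pair $(\hat\mu,\nu)$ is $(\kappa^2/C)$-rigid whenever $\frac1m\sum\tilde a_i\tilde a_i^\top\preceq2\,\mathrm{Id}$.

Any part of $z$ that is linear in $\tilde b_v$ can be absorbed into $x$. We may therefore restrict $z$ to the space $\mathcal Z$ of maps whose coordinates are orthogonal in $L^2(\nu)$ to those of $\tilde b_v$. The two terms $\Delta_1,\Delta_2$ of (6) are then orthogonal. On $\mathcal Z$, with the $L^2(\nu)$ norm, define
$$Q_a(z)=\min_{x\in\mathbb R^F}\mathbb E_\nu\Big[\chi\big(\langle x,\tilde b_v\rangle+\langle\tilde a,z(v)\rangle\big)^2\Big].$$
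This is a positive semidefinite quadratic form bounded by $4F\|z\|^2$. Rigidity and $\mathbb E\tilde a\tilde a^\top=\mathrm{Id}$ give $\mathbb E_aQ_a(z)\ge\kappa\|z\|^2$. By (T1) and (7), with the stated probability,
$$\tfrac1m\textstyle\sum_iQ_{a_i}(z)\ge\tfrac\kappa2\|z\|^2\quad\text{for all }z\in\mathcal Z.$$

Under $\hat\mu\otimes\nu$ it follows that $\mathbb E\Delta_2^2\le2\|z\|^2\le(4/\kappa)\mathbb E[\chi\Delta^2]$. Next, apply the rigidity of $(\mathsf D,\nu)$ with $z=0$ and $x$ supported on one vector, separately for each sampled row. This gives
$$\kappa\,\mathbb E\Delta_1^2\le\mathbb E[\chi\Delta_1^2]\le2\mathbb E[\chi\Delta^2]+2\mathbb E\Delta_2^2 .$$
Hence $\mathbb E\Delta^2\le C\kappa^{-2}\mathbb E[\chi\Delta^2]$.

*Step 3.* Apply Step 2 to the rows, with $\nu=\mathsf D$ and $|\mathrm{supp}\,\nu|\le2^F$. Then apply it to the columns, with $\nu$ uniform on the $I$ sampled rows. In both cases (2) implies (7), and Lemma 1 gives the covariance bound. ∎

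### D. Proof of Lemma 3

*Step 1: a population certificate.* Let $\eta=1/(t\sigma\sqrt F)\le C/t$, and define
$$R^0(a,b)=1+\frac{\langle\tilde a,\tilde b\rangle}{t\sqrt F}=1+\eta\,(s-\gamma|a||b|),$$
$$h(a,b)=\frac{\bar{\mathbb E}[R^0(1-s)]}{\pi_0}\,\mathbb 1\{s=0\}+\frac{\bar{\mathbb E}[R^0s]}{\pi_1}\,\mathbb 1\{s=1\}.$$
The numerators equal $1-\bar c+O(\eta)$ and $\bar c+O(\eta)$. The first is positive because $c<1$. By (4), $\epsilon/8\le h\le C$ on $\{s\le1\}$.

The kernel $K=h-R^0$ is symmetric and permutation invariant. It satisfies $|K|\le C(1+s)$ and $\bar{\mathbb E}K=\bar{\mathbb E}[Ks]=0$. By symmetry, the vector $\mathbb E[K(a,b)b\mid a,|b|]$ lies in the span of $a$ and $\mathbf 1$. The two vanishing moments make it orthogonal to both, so
$$\mathbb E\big[K(a,b)\,b\ \big|\ a,|b|\big]=0. \tag{8}$$
Below, $h$ and $K$ also denote the matrices with entries $h(a_i,b_j)$ and $K(a_i,b_j)$.

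*Step 2: the spectral norm of $K$.* We use the multiplicity argument familiar from quasirandom groups [23]. Let $\mathcal K$ be the self-adjoint operator on $L^2(\mathsf D)$ with kernel $K$. It commutes with permutations, and by (8) it annihilates $\mathcal V_0\oplus\mathcal V_1$ on every slice.

By (T3), every nonzero eigenvalue therefore has multiplicity at least $\min_{2\le d\le k}\dim\mathcal V_d\ge F^2/4$. The squared eigenvalues sum to $\mathbb EK^2\le C$. Hence $\|\mathcal K\|\le C/F$.

The operator $\frac1I\sum_iK(a_i,\cdot)\otimes K(a_i,\cdot)$ has mean $\mathcal K^2$, dimension at most $2^F$, and summands of norm at most $C/I$. By (T1), its norm is at most
$$C\big(F^{-2}+(F+\log N)/I\big)\le C/F^2.$$
It has the same nonzero eigenvalues as its Gram matrix, which is $\mathbb E[KK^\top\mid A]/(IJ)$. Given $A$, the matrix $KK^\top/(IJ)$ is a sum over independent columns, with summands of norm at most $Ck^2/J$. A second use of (T1), with $J\ge F^3\log N$, gives
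$$\|K\|\le C\sqrt{IJ}/F. \tag{9}$$

*Step 3: the residual.* By (5) and (8), we can apply (T2) conditionally on $a_i$ or $b_j$, with $L,v\le CF/n$. This gives, for all $i$ and $j$,
$$\Big\|\tfrac1J\textstyle\sum_jK_{ij}\tilde b_j\Big\|\le C\delta,\qquad \Big\|\tfrac1I\textstyle\sum_iK_{ij}\tilde a_i\Big\|\le C\delta .$$
Together with Lemma 1, these bounds imply $\|\mathcal P_TK\|_{\mathrm F}\le C\delta\sqrt{IJ}$. Put
$$\Xi=R-h=-K+\tilde A\Theta\tilde B^\top/(t\sqrt F).$$
The last term has Frobenius norm at most $C\delta\sqrt{IJ}$. Using (9) and $\delta\le1/F$, we obtain
$$\|\Xi\|\le\frac{C\sqrt{IJ}}F,\qquad \|\mathcal P_T\Xi\|_{\mathrm F}\le C\delta\sqrt{IJ},\qquad \Big\|\tfrac1J\textstyle\sum_j\Xi_{ij}\tilde b_j\Big\|\le C\sqrt F\delta, \tag{10}$$
and the analogous bound for each column.

*Step 4: exact correction.* By Lemma 2, there is $\Delta\in T$ with
$$\mathcal P_T\mathcal P_\Omega\Delta=\mathcal P_T\Xi,\qquad \|\Delta\|_{\mathrm F}\le C\delta\sqrt{IJ}.$$
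Write $\Delta_{ij}=\langle x_i,\tilde b_j\rangle+\langle\tilde a_i,z_j\rangle$ with the two terms orthogonal, as in the proof of Lemma 2. Lemma 1 gives
$$\tfrac1I\textstyle\sum_i\|x_i\|^2+\tfrac1J\sum_j\|z_j\|^2\le C\delta^2.$$
Row $i$ of the equation $(\mathcal P_\Omega\Delta-\Xi)\tilde B=0$ reads
$$\Big(\tfrac1J\textstyle\sum_j\chi_{ij}\tilde b_j\tilde b_j^\top\Big)x_i=\tfrac1J\sum_j\Xi_{ij}\tilde b_j-\tfrac1J\sum_j\chi_{ij}\langle\tilde a_i,z_j\rangle\tilde b_j .$$

The matrix on the left has smallest eigenvalue at least $1/C$, by Lemma 2 applied to elements of $T$ supported on row $i$. The last vector on the right has norm at most $C(\frac1J\sum_j\langle\tilde a_i,z_j\rangle^2)^{1/2}\le C\sqrt F\delta$. With (10), this gives $\|x_i\|\le C\sqrt F\delta$. The column equations give the same bound on each $z_j$. By (5),
$$\|\Delta\|_\infty\le CF\delta\le\epsilon/16.$$

Set $H=h+\mathcal P_\Omega\Delta$. Its entries lie in the required range. The matrix $H-R=\mathcal P_\Omega\Delta-\Xi$ lies in $T^\perp$, and its norm is at most $\|\Delta\|_{\mathrm F}+\|\Xi\|\le C\sqrt{IJ}/F$. ∎

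### E. Proof of Lemma 4

We adapt the golfing scheme [24], [25]. Each batch carries a share of $H$, which keeps its contribution positive.

Let $\Pi$ be the orthogonal projection onto $\mathcal P_\Omega T$. For $\Delta\in T$, Lemmas 1 and 2 give $|\Delta_{ij}|^2\le(CF/n)\|\mathcal P_\Omega\Delta\|_{\mathrm F}^2$. Hence
$$\|\Pi(e_ie_j^\top)\|_{\mathrm F}^2\le CF/n. \tag{11}$$

Put $m=\lceil5\log_2N\rceil$ and $q=p/m$, so that $q\ge\log N/N$ by (2). By coupling, $\Gamma$ contains independent sets $\Gamma_1,\dots,\Gamma_m$, each of which includes every cell of $\Omega$ independently with probability $q$. Let $\mathcal R_r=q^{-1}\mathcal P_{\Gamma_r}$. By (T1), (11) and (2),
$$\Pi\mathcal R_1\Pi\succeq\tfrac12\Pi. \tag{12}$$
With Lemma 2, this proves the last inequality of the lemma.

*One batch.* Fix $S$ supported on $\Omega$ and put $\xi=S-\mathcal R_rS$. Its entries are independent and centered, bounded by $\|S\|_\infty/q$, with variances at most $\|S\|_\infty^2/q$. With probability at least $1-N^{-6}$,
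$$\|\Pi\xi\|_\infty\le C\sqrt{\frac{F\log N}{nq}}\,\|S\|_\infty,\qquad \|\xi-\Pi\xi\|\le C\sqrt{\frac{N\log N}{q}}\,\|S\|_\infty . \tag{13}$$

The first bound is the scalar case of (T2), applied to $\langle\Pi(e_ie_j^\top),\xi\rangle$ using (11). For the second, apply (T2) to $\sum_{ij}\xi_{ij}Z_{ij}$, where $Z_{ij}=(\mathrm{Id}-\Pi)(e_ie_j^\top)$ has norm at most one. For a unit vector $x\in\mathbb R^I$, self-adjointness of $\Pi$ gives
$$\sum_{i,j}\|Z_{ij}^\top x\|^2=\sum_{l\le J}\|(\mathrm{Id}-\Pi)(xe_l^\top)\|_{\mathrm F}^2\le J .$$
The transposed sum is at most $I$. Thus we may take $v=N\|S\|_\infty^2/q$.

*Iteration.* Let $W_0=0$, and for $1\le r\le m$ define
$$S_r=2^{-r}H+W_{r-1},\qquad \xi_r=S_r-\mathcal R_rS_r,\qquad W_r=\Pi\xi_r .$$
Each $S_r$ is independent of $\Gamma_r$, so (13) applies. Write $h_-=\epsilon/16$, and suppose $\|W_{r-1}\|_\infty\le2^{-r-1}h_-$. Then $0\le S_r\le C2^{-r}$ entrywise. By (2), the first factor in (13) is at most $CC_0^{-1/2}$, so $\|W_r\|_\infty\le2^{-r-2}h_-$. By induction, these bounds hold for all $r$.

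The matrix $M^0=\sum_r\mathcal R_rS_r$ is nonnegative, and telescoping gives
$$H-M^0=2^{-m}H+W_m+\sum_{r=1}^m(\xi_r-\Pi\xi_r).$$
Therefore $\|\Pi(H-M^0)\|_{\mathrm F}\le CN^{-4}$, and (13) gives $\|H-M^0\|\le C\sqrt{N/p}\,\log N$.

By (12), some $W\in\mathcal P_\Omega T$ with $\|W\|_{\mathrm F}\le CN^{-4}$ solves $\Pi\mathcal R_1W=\Pi(H-M^0)$. Set $M=M^0+\mathcal R_1W$. The added term has norm at most $CN^{-3}$ and is supported on $\Gamma_1$, where $M\ge q^{-1}(H/2+W)\ge\epsilon/64$. Finally, $M-H$ is supported on $\Omega$ and orthogonal to $\mathcal P_\Omega T$, so it is orthogonal to $T$. ∎

### F. Proof of Theorem 1

Part (b) is in Lemma 1. For (a), let $Z=\tau(M-R)$. By Lemmas 3 and 4, $Z\in T^\perp$ and
$$\|Z\|\le Ct\Big(F^{-1/2}+\sqrt{F/(np)}\,\log N\Big)\le\tfrac12 .$$
This certificate does not depend on $Y$.

The matrix $X$ is feasible because there are no false positives. Let $X+\Delta$ be feasible. Then $\Delta\ge0$ on $\Gamma$: a cell of $\Gamma$ either has $X_{ij}=0$, or has $X_{ij}=1$ and $Y_{ij}>0$.

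Let $\Gamma_1$ be as in Lemma 4, and let $e$ be the objective at $X+\Delta$ minus the objective at $X$. The subgradient inequality for the nuclear norm gives
$$\begin{aligned}e&\ge\langle\Phi+\tau\mathbf 1\mathbf 1^\top,\Delta\rangle+\|\mathcal P_{T^\perp}\Delta\|_*\\&=\tau\langle M,\Delta\rangle-\langle Z,\Delta\rangle+\|\mathcal P_{T^\perp}\Delta\|_*\\&\ge\frac{\tau\epsilon}{64}\|\mathcal P_{\Gamma_1}\Delta\|_{\mathrm F}+\frac12\|\mathcal P_{T^\perp}\Delta\|_{\mathrm F}.\end{aligned}$$
Lemma 4 also gives
$$\|\mathcal P_T\Delta\|_{\mathrm F}\le C\sqrt N\big(\|\mathcal P_{\Gamma_1}\Delta\|_{\mathrm F}+\|\mathcal P_{T^\perp}\Delta\|_{\mathrm F}\big).$$
Since $\tau\ge1/N$, we conclude that $\|\Delta\|_{\mathrm F}\le CN^2e$. Thus $X$ is the unique minimizer. Problem (1) is a semidefinite program, and any feasible point with $e<1/(2CN^2)$ rounds to the integer matrix $X$. ∎

### G. Proof of Corollary 1

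Let $F'=\max(F,\lceil1/(4\theta^2)\rceil)$, so that $1/4\le\theta^2F'\le1-\epsilon$. Draw $F'-F$ further Bernoulli$(\theta)$ columns $A^+$ and $B^+$, and mark every cell of $\mathcal E(A^+B^{+\top})$ as detected. The enlarged model satisfies Assumption 2.

Put $k=\lfloor(1+\epsilon/4)\theta F'\rfloor$, so that $1/4\le k^2/F'\le1-\epsilon/4$. Since $\theta F'\ge(C_1/4)\log N$, Chernoff's bound puts all support sizes in $[k/2,k]$ with probability at least $1-N^{-2}$. Given this event, Assumption 1 holds with a known law.

Theorem 1, with $\epsilon/4$ in place of $\epsilon$ and $t=C_0$, recovers the three enlarged products. Subtracting the known products of $A^+$ and $B^+$ finishes the proof. ∎

## Appendix B: Proof of Theorem 2

Constants here depend on $c$ and $D$. For independent uniform supports of size $k$, let $\pi$ be the law of $s=\langle a,b\rangle$. It converges to Poisson$(c)$ together with all moments. Its factorial moments also give $\mathbb Ee^s\le\exp((e-1)k^2/F)\le C$.

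### A. Construction of the Detection Function

Let $\phi(x)=(1,x,\dots,x^D)$, and let $\mathcal C$ be the convex cone generated by $\phi(1),\phi(2),\dots$. We claim that the moment vector $m_c$ of Poisson$(c)$ lies in the interior of $\mathcal C$.

For $D=2$, fix a mean $x>1$. The law on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with that mean has variance at most $1/4$. The law on $\{1,L\}$ with that mean has variance $(x-1)(L-x)$, which is unbounded in $L$. Mixtures therefore realize every mean above $1$ with every variance above $1/4$. This open set contains the pair $(c,c)$.

For $c>D+1$, put
$$\nu_x=e^{-c}\Big(\frac{c^x}{x!}-(-1)^x\binom{D+1}{x}\Big).$$
Then $\nu_0=0$ and $\nu_x>0$ for $x\ge1$. A finite difference of order $D+1$ annihilates $\phi$, so $\sum_x\nu_x\phi(x)=m_c$. If $m_c$ were not interior, separation would give a nonzero polynomial that is nonnegative on the positive integers and has nonpositive $\nu$-mean. It would vanish at every positive integer, which is impossible.

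Consequently, a neighborhood of $m_c$ lies in the cone generated by $\phi(1),\dots,\phi(L)$ for some fixed $L$. For a small fixed $\eta>0$ and all large $F$, we can thus write
$$\mathbb E\phi(s)-\eta\,\mathbb E[s\phi(s)]=\sum_{x=1}^Lw_x\phi(x),\qquad 0\le w_x\le1.$$
Set $w_x=0$ for other $x$, and define $g(x)=\eta x+w_x/\pi_x$ for $0\le x\le k$. Since $\pi_1,\dots,\pi_L$ are bounded away from zero, $\eta x\le g(x)\le Cx$. By construction,
$$\mathbb E\big[(g(s)-1)s^r\big]=0\qquad(0\le r\le D). \tag{14}$$
Also $\bar p\,g\le C\bar pk=o(1)$, so $\mathbb H_1$ is well defined.

### B. Proof of Part (a)

Given the samples, use the $b_j$ as column supports and $(y_j)_j$ as the first row of $Y$. Draw $a_2,\dots,a_n$ and generate the remaining rows from (3). The total variation distance between Poisson$(x)$ and Bernoulli$(x)$ is at most $x^2$. Under $\mathbb H_1$, the instance is therefore within total variation $n\bar p^2\,\mathbb Eg(s)^2=O(F^{-2\zeta})$ of model (3) with $a_1=a$.

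Run the algorithm. If it targets the within-group graph, set $\hat a_f=1$ exactly when every row $i\ge2$ containing factor $f$ is reported adjacent to row 1. If it targets the cross-group graph, use the columns instead.

Suppose the reported graph is correct. Then $a_f=1$ implies $\hat a_f=1$. If $a_f=0$, each other node independently contains $f$ and is disjoint from $a$ with probability $\pi_0k/(F-k)$. Since $n\ge F^3$, such a node exists for every such $f$ with probability $1-o(1)$. Hence $\hat a=a$ with probability at least $\rho-o(1)$.

Accept if $|\hat a|=k$ and $\langle\hat a,b_j\rangle\ge1$ whenever $y_j=1$. Under $\mathbb H_1$, the true support passes because $g(0)=0$. Under $\mathbb H_0$, the probability that any support of size $k$ passes is at most
$$F^k(1-\bar p\pi_0)^n\le\exp(k\log F-\pi_0F)=o(1).$$
This proves (a). It also shows that exhaustive search solves the one-row problem. ∎

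### C. Proof of Part (b)

Let
$$\Psi(a,a')=\mathbb E_b\big[(g(\langle a,b\rangle)-1)(g(\langle a',b\rangle)-1)\big].$$
Let $\lambda_d$ be the scalar by which the kernel $g-1$ acts on $\mathcal V_d$. Given $a$ and $\langle a,b\rangle=x$, the mean of a monomial in $b$ of degree at most $D$ is a polynomial in $x$ of degree at most $D$. So (14) gives $\lambda_d=0$ for $d\le D$. By (T3), with $s=\langle a,a'\rangle$,
$$\Psi(a,a')=\sum_{d>D}\lambda_d^2\dim(\mathcal V_d)\,\omega_d(s),\qquad \sum_d\lambda_d^2\dim(\mathcal V_d)=\mathbb E(g-1)^2\le C .$$

To bound $\omega_d(s)$, choose $a$ containing coordinates $1,3,\dots,2d-1$ and none of $2,4,\dots,2d$. Then $\psi_d(a)=1$. Given $\langle a,a'\rangle=s$, the parts of $a'$ inside and outside $a$ are independent uniform subsets. Hence
$$|\omega_d(s)|=|\mathbb E\psi_d(a')|\le\mathbb E\prod_{r\le d}(a'_{2r-1}+a'_{2r})\le\Big(\frac sk+\frac k{F-k}\Big)^d .$$
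Since also $|\omega_d(s)|\le1$ and $k/(F-k)\le C/k$,
$$|\Psi(a,a')|\le C\big((s+1)/k\big)^{D+1}. \tag{15}$$

For a fixed hidden $a$, the likelihood ratio of one sample is $1+\ell_a$, where
$$\ell_a(b,y)=\frac{y-\bar p}{1-\bar p}\big(g(\langle a,b\rangle)-1\big).$$
Under $\mathbb H_0$, it satisfies $\mathbb E\ell_a=0$ and $\mathbb E[\ell_a\ell_{a'}]=\frac{\bar p}{1-\bar p}\Psi(a,a')$.

Let $d_0=\lfloor F^{\zeta/(2D)}\rfloor$. The projection of the full likelihood ratio onto the statistics in (b) is
$$\sum_{|S|\le d_0}\mathbb E_a\prod_{j\in S}\ell_a(b_j,y_j),$$
and its terms are orthogonal. By Cauchy–Schwarz,
$$|\mathbb E_{\mathbb H_1}\varphi-\mathbb E_{\mathbb H_0}\varphi|^2\le\mathrm{Var}_{\mathbb H_0}(\varphi)\sum_{m=1}^{d_0}\binom nm\Big(\frac{\bar p}{1-\bar p}\Big)^m\mathbb E_{a,a'}\Psi(a,a')^m .$$

We have $\mathbb E(s+1)^r\le r!\,\mathbb Ee^{s+1}\le(Cr)^r$ and $\binom nm\le(en/m)^m$. By (15), the $m$-th term is at most
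$$\big(Cn\bar p\,m^D/k^{D+1}\big)^m\le(CF^{-\zeta/2})^m.$$
The sum tends to zero. ∎
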